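# A CLOSED RANGE CRITERION FOR LINEAR CONVERGENCE IN THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS AND SMOOTH STRONGLY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the split feasibility problem with $N$ output sets in Hilbert spaces, when all the sets are level sets of strongly convex functions with Lipschitz gradients. We determine the families of linear operators for which every consistent problem of this kind can be solved at a linear rate by a first-order method. Suppose that every sum of ranges of the adjoint operators is closed. Then our algorithm finds an $\varepsilon$-feasible point, or detects inconsistency, with $O(\log(1/\varepsilon))$ evaluations of gradients, operators and adjoints. No Slater point, linear regularity or Lagrange multiplier is needed. The factor in front of the logarithm is polynomial in $N$ and in the condition numbers of the functions and of the operator family. It does not depend on the dimension or on the relative position of the sets. We work in exact arithmetic, and each iteration also solves a convex problem in at most $(N+2)^2$ real variables. For consistent problems, a variant that knows no operator norms converges R-linearly to the solution nearest to the starting point. Conversely, if one of the sums is not closed, then methods that form their iterates by linear combinations of such evaluations have no rate of norm convergence valid for all these problems.

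**Keywords** Split feasibility problem, multiple output sets, ball relaxation, linear convergence, closed range, analytic centre.

**MSC(2010)** 47J25, 65J15, 90C25, 90C60.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces and let $\mathcal F_j:\mathcal H\to\mathcal H_j$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [16] is to

$$\text{find } u\in\mathcal C \text{ with } \mathcal F_ju\in\mathcal Q_j,\quad j=1,\dots,N. \tag{1.1}$$

We write $\Omega$ for its solution set. The case $N=1$ is due to Censor and Elfving [8], and its standard solver is Byrne's CQ algorithm [7]. In this paper

$$\mathcal C=\{x\mid g(x)\le0\},\qquad \mathcal Q_j=\{y\mid h_j(y)\le0\}. \tag{1.2}$$

For level sets, Yang [23] replaced the projections in the CQ algorithm by projections onto half-spaces. If $g$ is $\beta$-strongly convex, then $\mathcal C$ lies in the ball

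$$\Big\{x\;\Big|\; g(x^k)+\langle\xi^k,x-x^k\rangle+\frac\beta2\|x-x^k\|^2\le0\Big\},\qquad \xi^k\in\partial g(x^k), \tag{1.3}$$

and Yu et al. [24] used such balls in place of half-spaces. Thuy and Nghia [18] extended ball relaxation to (1.1). They added inertia, self-adaptive step sizes and a viscosity term, proved strong convergence, and observed good speed in experiments. Their theorems give no rate. This leaves the question of what speed strong convexity in the *output* spaces makes possible. The difficulty is that $h_j\circ\mathcal F_j$ is constant along $\ker\mathcal F_j$, and these kernels vary with $j$.

Linear convergence of CQ algorithms is known under bounded linear regularity [20]. That property already fails for two tangent discs, where alternating projections converge like $k^{-1/2}$ [6]. Hölder error bounds with exponent below one give sublinear estimates [3, 6, 11], although circumcentred reflections retain a linear rate in some tangential configurations of two sets [1].

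In convex programming, the methods of Nesterov [14, Section 2.3] and of Doikov and Nesterov [9] converge linearly when every constraint is strongly convex on $\mathcal H$. For (1.1), this requires every $\mathcal F_j$ to be bounded below. The polylogarithmic bound of Xu [22] and the logarithmic bound of Zhang and Lan [25] allow general smooth convex constraints, but they require a Lagrange multiplier and grow with its size. Ellipsoid methods have bounds that depend on the dimension. Interior point methods such as [12] solve linear systems whose condition numbers can be unbounded as $\varepsilon\to0$.

We show that, for strongly convex $g,h_j$ with Lipschitz gradients, the question is decided by a condition on the operators alone:

$$\sum_{j\in S}\operatorname{ran}\mathcal F_j^*\ \text{ is closed for every } S\subseteq\{1,\dots,N\}. \tag{CR}$$

This condition always holds in finite dimensions. For functions of this class we prove the following.

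- Under (CR), accuracy $\varepsilon$ in the constraints costs $O(\log(1/\varepsilon))$ evaluations. The factor in front depends polynomially on $N$ and two condition numbers, and on nothing else (Theorem 3.1 and Corollary 4.1).
- Under (CR), if $\Omega\ne\emptyset$, a method that knows none of the constants converges R-linearly in norm to $P_\Omega x^0$ (Corollary 4.2). Our exponent for the norm error loses a factor exponential in $N$.
- Without (CR), no rate of norm convergence holds for all consistent problems, for any span method in the sense of Definition 2.3 (Theorem 3.3 and Corollary 4.3).

To our knowledge, the first statement is the first dimension-free logarithmic bound for this class that needs neither injective operators nor a constraint qualification. For $x^0=0$, the limit is the minimum-norm solution, which is the solution selected in the experiments of [18]. Unlike [18], we require smoothness. The classical lower bounds [13] exclude a dimension-free logarithmic number of subgradient evaluations if either smoothness or strong convexity is dropped.

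Our outer scheme is a method of analytic centres [12, 17]. Strong convexity confines the $j$-th output to a ball of radius about $w_j$, and these radii may differ by powers of $1/\varepsilon$. We order the constraints by radius and split each step into layers. This follows the layered least squares idea of Vavasis and Ye [19], whose iterative form was studied in [5]. The layers involve projections onto common kernels. Recomputing these to the accuracy of the smallest radius would cost another factor $\log(1/\varepsilon)$.

We avoid that factor by forming the actual iterate only at the end. The algorithm stores one point for each function, accurate only at that function's scale. Corrected gradients make the error in a function value a product of two errors, as in adjoint error correction [15]. The main step of the proof shows that both kinds of information can be reused when the order of the radii changes.

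Section 2 contains definitions and lemmas. Section 3 gives the algorithm, its analysis and the converse result. Section 4 applies them to (1.1), and Section 5 gives two examples.

## 2. Preliminaries

For a finite family of operators $(\mathcal F_j)$ on $\mathcal H$ and a set $S$ of indices, put $K_S=\bigcap_{j\in S}\ker\mathcal F_j$, with $K_\emptyset=\mathcal H$. Let $P_S$ be the orthogonal projection onto $K_S^\perp$.

**Definition 2.1.** A number $\sigma\in(0,1]$ is a *closed range constant* of the family if

$$\sum_{j\in S}\|\mathcal F_jx\|^2\ge\sigma^2\|P_Sx\|^2\quad\text{for all } S \text{ and all } x\in\mathcal H. \tag{2.1}$$

By the closed range theorem, such a constant exists exactly when (CR) holds. It remains valid when copies of the identity $I$ are added to the family.

**Definition 2.2.** Let $J=\{0,\dots,m-1\}$, $m\ge2$ and $\kappa\ge1$. Differentiable functions $\varphi_j:\mathcal H\to\mathbb R$ and operators $\mathcal F_j$, $j\in J$, form a *$(\kappa,\sigma)$-system* if $\mathcal F_0=I$, all $\|\mathcal F_j\|\le1$, (2.1) holds, and

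$$\frac12\|\mathcal F_j(x-y)\|^2\le D_j(x,y)\le\frac\kappa2\|\mathcal F_j(x-y)\|^2\quad\text{for all }x,y, \tag{2.2}$$

where $D_j(x,y)=\varphi_j(x)-\varphi_j(y)-\langle\nabla\varphi_j(y),x-y\rangle$. We regard $\varphi_0$ as an objective and put

$$V(x)=\max\{0,\varphi_1(x),\dots,\varphi_{m-1}(x)\},\qquad \Omega=\{x\mid V(x)=0\}.$$

If $h_j$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, then $h_j\circ\mathcal F_j$ satisfies (2.2). The left inequality corresponds to the outer ball (1.3). The right one corresponds to the inner ball of the moving balls method [2].

**Definition 2.3.** A *span method* for (1.1)–(1.2) initially holds $x^0$ and the zero vectors of the $\mathcal H_j$. It may form linear combinations, with arbitrary coefficients, of vectors that it holds. A *call* applies one of $\mathcal F_j$, $\mathcal F_j^*$, $\nabla g$, $\nabla h_j$, $P_{\mathcal C}$, $P_{\mathcal Q_j}$ to such a vector. A gradient call also returns the function value.

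The CQ algorithm and its relaxed and ball-relaxed versions are span methods. So are the algorithms of [18] when the contraction is a multiple of $I$. Our algorithm does not use $P_{\mathcal C}$ or $P_{\mathcal Q_j}$. For a general system, we count an evaluation of $(\varphi_j,\nabla\varphi_j)$ as three calls.

The following lemmas concern a $(\kappa,\sigma)$-system.

**Lemma 2.1.** *For all $x,y,v\in\mathcal H$,*
$$|\langle\nabla\varphi_j(y)-\nabla\varphi_j(x),v\rangle|\le2\kappa\|\mathcal F_j(y-x)\|\,\|\mathcal F_jv\|.$$

**Proof.** The inner product equals $D_j(y+v,x)-D_j(y+v,y)-D_j(y,x)$. By (2.2), it is at most $\kappa\|\mathcal F_j(y-x)\|^2+\kappa\|\mathcal F_jv\|^2$. Replace $v$ by $sv$, $s\in\mathbb R$, and take the discriminant. □

**Lemma 2.2.** *Let $0<\vartheta<1$ and $S\subseteq J$. There is a self-adjoint operator $R_S$ that commutes with $P_S$, equals $I$ on $K_S$, and satisfies $\|R_SP_S\|\le\vartheta$. It can be applied with $O(m^{3/2}\sigma^{-1}\log(2/\vartheta))$ calls.*

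**Proof.** The spectrum of $A=\sum_{j\in S}\mathcal F_j^*\mathcal F_j$ on $K_S^\perp$ lies in $[\sigma^2,m]$. Let $q$ be the Chebyshev polynomial of this interval of degree $\lceil\frac{\sqrt m}{2\sigma}\log\frac2\vartheta\rceil$, normalized by $q(0)=1$. Then $|q|\le\vartheta$ on the interval. Take $R_S=q(A)$. □

Given radii $w\in(0,\infty)^J$, write $j\prec i$ if $w_j<w_i$, or if $w_j=w_i$ and $j<i$. Put

$$S_i=\{j\mid j\prec i\},\qquad P_i=P_{S_i},\qquad \bar P_i=P_{S_i\cup\{i\}},\qquad E_i=\bar P_i-P_i.$$

Since $\mathcal F_0=I$, the $E_i$ are mutually orthogonal projections with sum $I$, and $I-P_i=\sum_{l\succeq i}E_l$. We also use the equivalent Hilbert norm and its dual

$$\|v\|_w=\Big(\sum_jw_j^{-2}\|\mathcal F_jv\|^2\Big)^{1/2},\qquad \|\xi\|_w^*=\sup_{\|v\|_w\le1}\langle\xi,v\rangle.$$

**Lemma 2.3.** *For all $v,\xi\in\mathcal H$ and $i\in J$,*

1. $\sum_lw_l^{-2}\|E_lv\|^2\le\sigma^{-2}\|v\|_w^2$;
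2. $\|\bar P_iv\|\le\sigma^{-1}w_i\|v\|_w$;
3. $w_i\|(I-P_i)\xi\|\le\sqrt m\,\|\xi\|_w^*$.

**Proof.** Write $w_j^{-2}=\sum_{l\succeq j}a_l$ with $a_l\ge0$. By (2.1), the left side of (1) equals
$$\sum_la_l\|\bar P_lv\|^2\le\sigma^{-2}\sum_la_l\sum_{j\preceq l}\|\mathcal F_jv\|^2=\sigma^{-2}\|v\|_w^2.$$
Part (2) follows from (2.1), since $w_j\le w_i$ for $j\preceq i$. For (3), the vector $v=(I-P_i)\xi$ satisfies $\|v\|_w\le\sqrt m\|v\|/w_i$ and $\|v\|^2=\langle\xi,v\rangle$. □

For levels $t\in\mathbb R^J$, define the slacks $s_j(x)=t_j-\varphi_j(x)$ and the barrier $B_t(x)=-\sum_j\log s_j(x)$. We set $B_t(x)=\infty$ if some slack is not positive. This function is convex and lower semicontinuous, and its domain is bounded. If the domain is nonempty, $B_t$ therefore has a minimizer $x^c$. We put $G_t(x)=B_t(x)-B_t(x^c)$.

**Lemma 2.4.** *If all $s_j(x)\ge0$, then $s_j(x)\le m\,s_j(x^c)$ for all $j$. If $G_t(x)\le1/8$, then*
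$$\frac12\le\frac{s_j(x)}{s_j(x^c)}\le2\quad(j\in J),\qquad \sum_j\frac{\|\mathcal F_j(x-x^c)\|^2}{s_j(x^c)}\le\frac14.$$

**Proof.** Put $r_j=s_j(x)/s_j(x^c)$ and $D=\sum_jD_j(x,x^c)/s_j(x^c)\ge0$. The equation $\nabla B_t(x^c)=0$ gives $\sum_jr_j+D=m$, which proves the first statement. It also gives
$$G_t(x)=\sum_j(r_j-1-\log r_j)+D.$$
All terms are nonnegative, and $r-1-\log r>1/8$ outside $[1/2,2]$. The last estimate follows from $D\le1/8$ and (2.2). □

For convex quadratics in finite dimensions, the next bound is due to Wang and Pang [21]. We give the reduction argument in our setting.

**Lemma 2.5.** *If $\Omega\ne\emptyset$ and $Y$ is bounded, then $\operatorname{dist}(x,\Omega)=O\big(V(x)^{2^{1-m}}\big)$ for $x\in Y$.*

**Proof.** Fix $u\in\Omega$. Call $S\subseteq J\setminus\{0\}$ *reducing* if there is a subspace $K$, cut out of $K_S$ by finitely many continuous linear functionals, such that

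- $\Omega\subseteq u+K$, and $\varphi_j=0$ on $u+K$ for $j\in S$;
- $\operatorname{dist}(x,u+K)=O(V(x)^{2^{-|S|}})$ on $Y$.

The empty set is reducing, with $K=\mathcal H$. Take a maximal reducing set $S$, and let $x'$ be the projection of $x\in Y$ onto $u+K$. The $\varphi_j$ are Lipschitz on bounded sets, so $V(x')=O(V(x)^{2^{-|S|}})$.

Suppose that some $y\in u+K$ satisfies all constraints outside $S$ strictly. Moving from $x'$ towards $y$ by a fraction $O(V(x'))$ then gives a point of $\Omega$, and the lemma follows.

Otherwise, the convex theorem of the alternative [10] gives a nonempty set $T$ of constraints outside $S$ and numbers $\lambda_j>0$ with $\sum_{j\in T}\lambda_j\varphi_j\ge0$ on $u+K$. Hence $\varphi_j(u)=0$ for $j\in T$, and $\sum_{j\in T}\lambda_j\nabla\varphi_j(u)\perp K$. For $v\in K$ and $j\in T$, (2.2) gives
$$\langle\nabla\varphi_j(u),v\rangle+\tfrac12\|\mathcal F_jv\|^2\le V(u+v).$$
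The weighted sum of the inner products is zero. Therefore both $\|\mathcal F_jv\|^2$ and $|\langle\nabla\varphi_j(u),v\rangle|$ are $O(V(u+v))$.

Put $K'=K\cap K_T\cap\{\nabla\varphi_j(u)\mid j\in T\}^\perp$. Then $\Omega\subseteq u+K'$, and (2.2) shows that $\varphi_j=0$ on $u+K'$ for $j\in T$. The space $K'$ is the kernel of the operator formed by the $\mathcal F_j$, $j\in S\cup T$, and finitely many functionals. This operator has closed range, because the range of its adjoint is a closed subspace plus a finite-dimensional one. Thus $\operatorname{dist}(x',u+K')=O(V(x')^{1/2})$. So $S\cup T$ is reducing, contrary to maximality. □

## 3. Main results

### 3.1. The proposed algorithm

We make two assumptions.

**(A1)** The data form a $(\kappa,\sigma)$-system, with $\kappa$ and $\sigma$ given.

**(A2)** We are given $x^0\in\mathcal H$ and numbers $0<\varepsilon\le\Delta/2$ such that
$$\Delta\ge2\max_{j\ge1}|\varphi_j(x^0)|,\qquad \Delta\ge4\Big(\sum_{j\in J}\|\nabla\varphi_j(x^0)\|\Big)^2.$$
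If $\Omega\ne\emptyset$, then also $\Delta\ge\min_\Omega\varphi_0-\varphi_0(x^0)$.

For the SFPMOS, such a $\Delta$ is computed in Corollary 4.1. Put

$$\tau=\frac{\sigma^2}{2^{11}\kappa m^2},\qquad \rho=\frac{2\tau}\sigma,\qquad \theta=\frac\tau{3m}, \tag{3.1}$$

and take the operators $R_S$ of Lemma 2.2 with $\vartheta=\theta^3$. For $d=(d_i)\in\mathcal H^J$, write $|d|=(\sum_iw_i^{-2}\|d_i\|^2)^{1/2}$. A prime marks an object of the next iteration. The symbol $\prec$ always refers to the current radii.

**Algorithm 3.1.**

**Initial Step.** Set $k=0$. For $i,j\in J$, set
$$t_j=\varphi_j(x^0)+\Delta,\quad w_j=\sqrt\Delta,\quad y_j=x^0,\quad \xi_j=\nabla\varphi_j(x^0),\quad \xi_{ij}=R_{S_i}\xi_j.$$

**Iterative Step.**

**Step 1.** Choose $p\ge1$ with $t_p>\varepsilon$, or put $p=0$ if there is no such index. If $p\ge1$ and $4mw_p^2<t_p$, stop and report that $\Omega=\emptyset$. If $p=0$ and $4mw_0^2\le\varepsilon$, go to the Final Step.

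**Step 2.** Define $z_i$ by $y_i=\sum_{l\preceq i}z_l$, and put
$$L_j(d)=\varphi_j(y_j)-\langle\xi_j,y_j\rangle+\sum_i\langle\xi_{ij},z_i+d_i\rangle.$$
With $d_i\in\operatorname{span}\{\xi_{ij}\mid j\in J\}$, find a solution $d$ of
$$\min\Big\{-\sum_j\log(t_j-L_j(d))\;\Big|\;|d|\le\rho,\ \ \tfrac14w_j^2\le t_j-L_j(d)\le9w_j^2\ \ (j\in J)\Big\}. \tag{3.2}$$

**Step 3.** Set $w_j'=(t_j-L_j(d))^{1/2}$ for all $j$. Set $t_p'=t_p-\tau w_p^2/128$, replacing this value by $\varepsilon$ if $p\ge1$ and it is below $\varepsilon$. Keep the other levels.

**Step 4.** For each $i$, let $i^+$ be the $\prec$-last element of $S_i'\cup\{i\}$. Set
$$y_i'=\sum_{l\preceq i^+}R_{S_l}(z_l+d_l),\qquad \xi_i'=\nabla\varphi_i(y_i').$$

**Step 5.** For each $i$, let $i^-$ be the $\prec$-first element of $J\setminus S_i'$. Set
$$\xi_{ij}'=\begin{cases}R_{S_i'}\,\xi_{i^-j},& j\in S_i',\\[2pt] R_{S_i'}(\xi_{i^-j}+\xi_j'-\xi_j),& j\notin S_i'.\end{cases}$$
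Drop the primes, increase $k$ by one, and return to Step 1.

**Final Step.** Replace $\xi_{ij}$ by $R_{S_i}^{k+1}\xi_j$, perform Step 2, and return $x=\sum_iR_{S_i}^{k+1}(z_i+d_i)$.

**Remark 3.1.** The algorithm stores $O(m^2)$ vectors. Problem (3.2) is convex and has at most $m^2$ real variables. Its data are inner products and function values already available, so it requires no calls. We assume exact arithmetic and an exact solution of (3.2).

### 3.2. Convergence analysis

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and put $\Lambda=\log(16m\Delta/\varepsilon)$. Algorithm 3.1 is well defined. It stops after at most $m+2^{20}\kappa m^4\sigma^{-2}\Lambda$ iterations and $W\Lambda$ calls, where*
$$W=c\,\kappa\,m^{15/2}\sigma^{-3}\log(\kappa m/\sigma) \tag{3.3}$$
*and $c$ is an absolute constant. It either reports correctly that $\Omega=\emptyset$, or returns $x$ with*
$$V(x)\le\varepsilon,\qquad \varphi_0(x)\le\inf_\Omega\varphi_0+\varepsilon.$$

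**Proof.** For $\lambda\in\mathbb R^J$, define
$$M(\lambda)=\Big\|\sum_j\lambda_j\xi_j\Big\|_w^*+\sum_jw_j^2|\lambda_j|.$$
We show that at every visit to Step 1 there is a point $\bar x$ for which the following hold, for all $i,j$ and $\lambda$.

- **(I1)** $G_t(\bar x)\le1/8$.
- **(I2)** $w_j^2/2\le s_j(\bar x)\le2w_j^2$.
- **(I3)** $\|\bar P_i(y_i-\bar x)\|\le\theta w_i$.
- **(I4)** $(I-P_i)\xi_{ij}=(I-P_i)\xi_j$.
- **(I5)** $\big(\sum_iw_i^2\|P_i\sum_j\lambda_j\xi_{ij}\|^2\big)^{1/2}\le\theta^2M(\lambda)$.

The point $\bar x$ occurs only in the analysis. We write $\ell_j(x)=\varphi_j(y_j)+\langle\xi_j,x-y_j\rangle$ and proceed in six claims.

**Claim 1.** *The initial state satisfies* (I1)–(I5) *with $\bar x=x^0$.*

Properties (I2)–(I4) are immediate. Using $-\log(1-a)\ge a$, then (2.2) with $\mathcal F_0=I$, and then (A2), we obtain
$$B_t(x)-B_t(x^0)\ge\frac1\Delta\sum_j\big(\varphi_j(x)-\varphi_j(x^0)\big)\ge-\frac1{2\Delta}\Big\|\sum_j\xi_j\Big\|^2\ge-\frac18.$$
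This gives (I1). The left side of (I5) is at most $\theta^3\sqrt{m\Delta}\,\|\sum_j\lambda_j\xi_j\|$. By Lemma 2.3(3) for the first index, this is at most $m\theta^3M(\lambda)\le\theta^2M(\lambda)$.

Now assume (I1)–(I5) for the current state. Lemma 2.4 and (I2) give
$$\tfrac14w_j^2\le s_j(x^c)\le4w_j^2,\qquad \|x^c-\bar x\|_w\le1. \tag{3.4}$$
From (I3) we also have
$$\|\mathcal F_j(y_j-\bar x)\|\le\theta w_j,\qquad \|P_iz_i\|\le2\theta w_i. \tag{3.5}$$
For the second bound, note that $P_i=0$ if $i$ is first. If $i$ has predecessor $l$, then $P_i=\bar P_l$ and $z_i=(y_i-\bar x)-(y_l-\bar x)$.

**Claim 2.** *Problem* (3.2) *has a solution, and its value is at most $B_t(x^c)+(1-\tau)/8$. This does not require* (I5).

Put $x_\tau=\bar x+\tau(x^c-\bar x)$ and
$$d_i=-P_iz_i+E_i(x_\tau-y_i).$$
Then $z_i+d_i\in K_{S_i}$. Since $\sum_i(I-P_i)z_i=\sum_iE_iy_i$, we have $\sum_i(z_i+d_i)=x_\tau$. Thus (I4) gives $L_j(d)=\ell_j(x_\tau)$. By (3.5), (I3), Lemma 2.3(1) and (3.4),
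$$|d|\le2\theta\sqrt m+\theta\sqrt m+\tau/\sigma\le\rho.$$

Convexity gives $G_t(x_\tau)\le(1-\tau)/8$. Concavity of $s_j$ gives $s_j(x_\tau)\ge w_j^2/4$, and Lemma 2.4 gives $s_j(x_\tau)\le8w_j^2$. Moreover,
$$0\le\varphi_j(x_\tau)-\ell_j(x_\tau)\le\tfrac\kappa2(\tau+\theta)^2w_j^2\le w_j^2.$$
So $d$ satisfies the inequalities in (3.2), with objective value at most $B_t(x_\tau)$.

Projecting each $d_i$ onto $\operatorname{span}\{\xi_{ij}\mid j\in J\}$ preserves every $L_j(d)$ and does not increase $|d|$. The feasible set of (3.2) is therefore nonempty and compact, and the claim follows.

From now on, $d$ is the solution chosen in Step 2. Note that
$$w_j/2\le w_j'\le3w_j,\qquad \big|\big(P_i(z_i+d_i)\big)_i\big|\le2\theta\sqrt m+\rho\le1. \tag{3.6}$$

**Claim 3.** *There is a point $\bar x'$ satisfying* (I1) *and* (I2) *for the next state.*

Put $\tilde x=\sum_i(I-P_i)(z_i+d_i)$. By (I4),
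$$e_j:=L_j(d)-\ell_j(\tilde x)=\sum_i\langle P_i\xi_{ij},P_i(z_i+d_i)\rangle.$$
The Cauchy–Schwarz inequality, (I5) and (3.6) give $\sum_j\lambda_je_j\le\theta^2M(\lambda)$ for all $\lambda$.

The function $M$ is the support function of the compact convex set
$$\big\{(\langle\xi_j,v\rangle+b_j)_{j\in J}\;\big|\;\|v\|_w\le1,\ |b_j|\le w_j^2\big\}\subset\mathbb R^J.$$
Hence $e_j=\langle\xi_j,v\rangle+b_j$ for some $v$ and $b$ with $\|v\|_w\le\theta^2$ and $|b_j|\le\theta^2w_j^2$. Define $\bar x'=\tilde x+v$. Then
$$|\ell_j(\bar x')-L_j(d)|\le\theta^2w_j^2. \tag{3.7}$$

Since $\mathcal F_j(I-P_i)=0$ for $i\succ j$,
$$\mathcal F_j(\tilde x-y_j)=\mathcal F_j\sum_{i\preceq j}\big((I-P_i)d_i-P_iz_i\big).$$
Together with $\|\mathcal F_jv\|\le\theta^2w_j$, this gives
$$\|\mathcal F_j(\tilde x+v-y_j)\|\le(\sqrt m\rho+2m\theta+\theta^2)w_j\le2\sqrt m\,\rho\,w_j. \tag{3.8}$$
By (2.2), (3.7), (3.8) and (3.1), the slacks at the current levels satisfy
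$$|s_j(\bar x')-w_j'^2|\le3\kappa m\rho^2w_j^2\le12\kappa m\rho^2w_j'^2\le\frac\tau{32m}\,w_j'^2. \tag{3.9}$$

Claim 2 and (3.9) imply
$$G_t(\bar x')\le\frac{1-\tau}8+\frac\tau{16}=\frac18-\frac\tau{16}.$$
Step 3 lowers a single level by at most $\tau w_p'^2/32$. By (3.9), this raises the barrier at $\bar x'$ by at most $\tau/16$. It cannot lower the minimum of the barrier. Thus (I1) holds for the next state, and (3.9) also gives (I2).

**Claim 4.** *The next state satisfies* (I3).

Put $\hat y_i=\sum_{l\preceq i}R_{S_l}(z_l+d_l)$. Since $\bar P_i(I-P_l)=0$ for $l\succ i$,
$$\bar P_i(\hat y_i-\tilde x)=\sum_{l\preceq i}R_{S_l}P_l(z_l+d_l).$$
By (3.6), and by Lemma 2.3(2) applied to $v$,
$$\|\bar P_i(\hat y_i-\bar x')\|\le(\theta^3\sqrt m+\theta^2/\sigma)w_i\le\theta w_i/2.$$
The choice of $i^+$ ensures that $S_i'\cup\{i\}\subseteq S_{i^+}\cup\{i^+\}$ and that $w_{i^+}\le2w_{i^+}'\le2w_i'$. Since $y_i'=\hat y_{i^+}$, we obtain
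$$\|\bar P_i'(y_i'-\bar x')\|\le\|\bar P_{i^+}(\hat y_{i^+}-\bar x')\|\le\theta w_i'.$$

**Claim 5.** *The next state satisfies* (I4) *and* (I5).

Claim 4 and (3.8) give $\|\mathcal F_j(y_j'-y_j)\|\le(3\theta+2\sqrt m\rho)w_j\le w_j/(2\kappa)$. Put $\delta_j=\xi_j'-\xi_j$. By Lemma 2.1, $|\langle\delta_j,x\rangle|\le w_j\|\mathcal F_jx\|$ for every $x$. Consequently,
$$\delta_j\perp\ker\mathcal F_j,\qquad \|\delta_j\|\le w_j,\qquad \|\delta_j\|_w^*\le w_j^2. \tag{3.10}$$

The choice of $i^-$ ensures that $S_{i^-}\subseteq S_i'$. So (I4) gives $(I-P_i')\xi_{i^-j}=(I-P_i')\xi_j$. For $j\in S_i'$, we have $(I-P_i')\delta_j=0$ by (3.10). Since $(I-P_i')R_{S_i'}=I-P_i'$, both cases of Step 5 yield (I4) for the next state.

By (3.10) and $w_j\le2w_j'$,
$$M(\lambda)\le\Big\|\sum_j\lambda_j\xi_j'\Big\|_w^*+2\sum_jw_j^2|\lambda_j|\le8M'(\lambda).$$
By (I4), (I5) and Lemma 2.3(3), every index $l$ satisfies
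$$w_l\Big\|\sum_j\lambda_j\xi_{lj}\Big\|\le(\sqrt m+\theta^2)M(\lambda)\le16\sqrt m\,M'(\lambda).$$
Since $i^-\notin S_i'$, we have $w_i'\le w_{i^-}'\le3w_{i^-}$. For $j\notin S_i'$, we have $w_i'\|\delta_j\|\le2w_j'^2$. Step 5 therefore gives
$$w_i'\Big\|P_i'\sum_j\lambda_j\xi_{ij}'\Big\|\le\theta^3(48\sqrt m+2)M'(\lambda).$$
Taking the Euclidean norm over $i$ gives at most $50m\theta^3M'(\lambda)\le\theta^2M'(\lambda)$. This proves (I5) and completes the induction.

**Claim 6.** *The algorithm stops within the stated bounds, and its answer is correct.*

By Lemma 2.4 and (3.4),
$$t_j-\varphi_j(x)\le4mw_j^2\quad\text{whenever }\varphi_i(x)\le t_i\text{ for all }i\in J. \tag{3.11}$$
The levels $t_j$, $j\ge1$, start in $[\Delta/2,3\Delta/2]$ and never fall below $\varepsilon$.

As long as $p\ge1$, the level $t_0$ has its initial value. If $\Omega\ne\emptyset$, then by (A2) we may apply (3.11) to the minimizer of $\varphi_0$ on $\Omega$, which gives $t_p\le4mw_p^2$. A report that $\Omega=\emptyset$ is therefore correct. If there is no report, then
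$$t_p'\le\max\Big\{\varepsilon,\Big(1-\frac\tau{512m}\Big)t_p\Big\}.$$

Once $p=0$, all other levels equal $\varepsilon$. The set $\{V\le\varepsilon\}$ contains $\bar x$. Let $\psi$ be the minimum of $\varphi_0$ on this set. Then (I2) and (3.11) give
$$w_0^2/2\le t_0-\psi\le4mw_0^2. \tag{3.12}$$
At first, $t_0-\psi\le\Delta+\frac12\|\nabla\varphi_0(x^0)\|^2\le2\Delta$. Each iteration multiplies $t_0-\psi$ by at most $1-\tau/(512m)$. Until the stopping test holds, (3.12) gives $t_0-\psi>\varepsilon/(8m)$.

Thus each level is lowered at most $1+512m\Lambda/\tau$ times. This proves the iteration bound.

In the Final Step, (I4) still holds, so Claim 2 provides $d$. Self-adjointness of $R_{S_i}$ gives $\ell_j(x)=L_j(d)$ exactly. Also $x=\tilde x+v$, where now $v=\sum_iR_{S_i}^{k+1}P_i(z_i+d_i)$. The radii were initially equal, so (3.6) gives $\max w_i\le6^k\min w_i$. Hence
$$\|v\|\le\theta^{3k+3}\sqrt m\,\max_iw_i\le\theta^2\min_iw_i.$$
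Estimate (3.8) therefore applies, and
$$\varphi_j(x)\le L_j(d)+2\kappa m\rho^2w_j^2<t_j\quad(j\in J).$$
It follows that $V(x)\le\varepsilon$. By (3.12) and the stopping test, $\varphi_0(x)\le\psi+\varepsilon\le\inf_\Omega\varphi_0+\varepsilon$.

The Initial Step and each iteration use $m$ gradients and at most $m^2+m$ applications of operators $R_S$. The Final Step uses $(k+1)(m^2+m)$ such applications. Lemma 2.2 now gives (3.3). □

**Theorem 3.2.** *Assume* (A1), *let $\Omega\ne\emptyset$, and let $\Delta>0$ satisfy the requirements on $\Delta$ in* (A2). *Run Algorithm 3.1 successively with $\varepsilon_\nu=\Delta\exp(-2^\nu)$, $\nu=0,1,\dots$. Let $x^k$ be the latest output after $k$ calls, and let $u^*$ minimize $\varphi_0$ on $\Omega$. Then, for all large $k$,*
$$V(x^k)\le\Delta\exp\Big(-\frac k{5W}\Big),\qquad \|x^k-u^*\|\le C\exp\Big(-\frac k{5\cdot2^mW}\Big),$$
*where $C$ depends on the problem and on $\Delta$.*

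**Proof.** If run $\nu$ is the last completed one, then $k\le W\big(2^{\nu+2}+(\nu+2)\log(16m)\big)$. So $2^\nu\ge k/(5W)$ for large $k$, which proves the first estimate.

The outputs are bounded, because $\varphi_0(x^k)\le\varphi_0(u^*)+\varepsilon_\nu$. For $z=P_\Omega x^k$, Lemma 2.5 gives $\|z-x^k\|=O(\varepsilon_\nu^{2^{1-m}})$. Strong convexity of $\varphi_0$ gives
$$\tfrac12\|z-u^*\|^2\le\varphi_0(z)-\varphi_0(u^*)\le\varepsilon_\nu+O(\|z-x^k\|).$$
Hence $\|x^k-u^*\|=O(\varepsilon_\nu^{2^{-m}})$. □

For alternating projections onto two subspaces, a nonclosed sum is known to cause arbitrarily slow convergence [4]. The next theorem gives an obstruction of this kind for all span methods at once.

**Theorem 3.3.** *Suppose that $\mathcal F_1,\dots,\mathcal F_N$ violate* (CR), *and let $0<\varepsilon_k\to0$. There are strongly convex quadratic functions $g,h_j$ with $\Omega\ne\emptyset$, and an infinite set of indices $k$, with the following property. For each such $k$, every vector $x\in\mathcal H$ obtainable by a span method from $x^0=0$ with $k$ calls satisfies $\operatorname{dist}(x,\Omega)>\varepsilon_k$.*

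**Proof.** Choose $S$ for which the sum in (CR) is not closed, and put $X=K_S^\perp$. There are unit vectors $v_n\in X$ with $\mathcal F_jv_n\to0$ for $j\in S$. Their weak cluster points lie in $X\cap K_S$, so $v_n\rightharpoonup0$.

Put $A_j=\mathcal F_j^*\mathcal F_j$. Let $\mathcal T_k$ be the span of the products $A_{j_1}\cdots A_{j_l}$ with $1\le l\le k$ and $j_l\in S$. This space is finite-dimensional, and $Tv_n\to0$ for every $T\in\mathcal T_k$. For $u\in X$, define
$$Z_k(u)=\{P_STu\mid T\in\mathcal T_k\},\qquad a_k(u)=\operatorname{dist}(u,Z_k(u)).$$

Let $O_k\subseteq X$ be the set on which $\dim Z_k(u)$ is maximal. It is open, and $a_k$ is continuous on it. It is also dense, because on any line through a point of $O_k$ a suitable Gram determinant is a nonzero polynomial.

We claim that each of the open sets
$$U_l=\bigcup_{k\ge l}\{u\in O_k\mid a_k(u)>\varepsilon_k\}$$
is dense in $X$. Given $u_0\in X$ and $r>0$, choose $k\ge l$ with $\varepsilon_k<r$, and choose $u\in O_k$ with $\|u-u_0\|<r$. Take $T_i\in\mathcal T_k$ such that the vectors $P_ST_iu$ form a basis of $Z_k(u)$.

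For $u_n=u+rv_n$, we have $P_ST_iu_n\to P_ST_iu$. For large $n$ these vectors are independent, so by maximality they form a basis of $Z_k(u_n)$. Thus $u_n\in O_k$, and the projections onto $Z_k(u_n)$ converge in operator norm to the projection onto $Z_k(u)$. Since $v_n\rightharpoonup0$,
$$a_k(u_n)^2\to a_k(u)^2+r^2>\varepsilon_k^2.$$
So $U_l$ contains a point within $2r$ of $u_0$, which proves the claim.

By Baire's theorem, there is $u\in X$ with $a_k(u)>\varepsilon_k$ for infinitely many $k$. Define
$$g(x)=\tfrac12\|x\|^2-b,\qquad h_j(y)=\begin{cases}\frac12\|y-\mathcal F_ju\|^2,&j\in S,\\[2pt] \frac12\|y\|^2-b,&j\notin S,\end{cases}$$
with $b$ so large that $u\in\Omega$. Then $\Omega\subseteq u+K_S$.

By induction on $k$, every vector of $\mathcal H$ obtainable with $k$ calls lies in $\mathcal T_ku$. In the same induction, every obtainable vector of $\mathcal H_j$ lies in $\mathcal F_j\mathcal T_ku$, enlarged by $\mathbb R\mathcal F_ju$ when $j\in S$. For $x\in\mathcal T_ku$, we have $\operatorname{dist}(x,\Omega)\ge\|P_Sx-u\|\ge a_k(u)$, which completes the proof. □

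## 4. Corollaries

We return to (1.1)–(1.2), with $g$ and the $h_j$ strongly convex and with Lipschitz gradients. Take $m=N+2$ and
$$\varphi_0(x)=\tfrac12\|x-x^0\|^2,\qquad \varphi_j=h_j\circ\mathcal F_j\ \ (1\le j\le N),\qquad \varphi_{N+1}=g,\qquad \mathcal F_0=\mathcal F_{N+1}=I.$$
The normalization in the first corollary can always be arranged by rescaling.

**Corollary 4.1.** *Suppose that $\|\mathcal F_j\|\le1$, that $\sigma$ is a closed range constant, and that $g,h_j$ are $1$-strongly convex with $\kappa$-Lipschitz gradients. Put $r=2\|\nabla g(x^0)\|+\sqrt{2|g(x^0)|}$ and*
$$\Delta=\max\Big\{1,\ r^2,\ 2\max_j|h_j(\mathcal F_jx^0)|,\ 4\Big(\|\nabla g(x^0)\|+\sum_j\|\nabla h_j(\mathcal F_jx^0)\|\Big)^2\Big\}.$$
*For $0<\varepsilon\le1/2$, Algorithm 3.1 uses at most $W\log(16m\Delta/\varepsilon)$ calls. It either reports correctly that* (1.1) *is inconsistent, or returns $x$ with*
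$$g(x)\le\varepsilon,\qquad h_j(\mathcal F_jx)\le\varepsilon\ \ (1\le j\le N),\qquad \|x-x^0\|^2\le\operatorname{dist}(x^0,\Omega)^2+2\varepsilon.$$

**Proof.** The ball (1.3) built at $x^0$ contains $\mathcal C$ and lies within distance $r$ of $x^0$. So (A2) holds, and Theorem 3.1 applies. □

The algorithms of [18] need no operator norms. Linear convergence can be obtained without them as well.

**Corollary 4.2.** *There is a span method that is given no operator norm, convexity modulus, Lipschitz constant or closed range constant, and has the following property. Whenever* (CR) *holds, $g,h_j$ are strongly convex with Lipschitz gradients, and $\Omega\ne\emptyset$, its approximation after $k$ calls satisfies $\|x^k-P_\Omega x^0\|=O(q^k)$ for some $q<1$.*

**Proof.** Run one copy of the procedure in Theorem 3.2 for each guess $\Theta=2^i$, $i\ge1$. Copy $i$ receives the calls numbered $2^{i-1}$ modulo $2^i$. It uses the operators $\mathcal F_j/\Theta$ for $1\le j\le N$, the constraints $(h_j\circ\mathcal F_j)/\Theta$ and $\Theta g$, and the constants $\kappa=\Theta^2$ and $\sigma=\Theta^{-2}$. It computes $\Delta$ as in Corollary 4.1. A copy is abandoned if a step is undefined or if it reports inconsistency. For all large $\Theta$, (A1) and (A2) hold.

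Let $V$ refer to the original functions, and let each copy evaluate $V$ at its outputs. Put $\gamma=2^{-m}$, $\Psi=\varphi_0+V^\gamma$ and $u^*=P_\Omega x^0$. Among the outputs evaluated by call $k$ that satisfy $V\le1/k$, let $x^k$ minimize $\Psi$. If there is none, let $x^k=x^0$.

By Theorem 3.1, a fixed valid copy supplies candidates for all large $k$, and gives $\Psi(x^k)-\varphi_0(u^*)\le Cq_0^k$ for some $q_0<1$.

All candidates lie in the bounded set $\{g\le1\}$. For $z=P_\Omega x^k$, Lemma 2.5 gives $\|x^k-z\|=O(V(x^k)^{2\gamma})$. Since $V(x^k)\le1/k$, for large $k$ we have
$$\Psi(x^k)-\varphi_0(u^*)\ge\tfrac12\|z-u^*\|^2+V(x^k)^\gamma-O(V(x^k)^{2\gamma})\ge\tfrac12\|z-u^*\|^2+\tfrac12V(x^k)^\gamma.$$
Hence both $\|z-u^*\|$ and $\|x^k-z\|$ decay geometrically. □

**Corollary 4.3.** *Fix bounded linear operators $\mathcal F_1,\dots,\mathcal F_N$. Consider all consistent problems* (1.1)–(1.2) *in which $g,h_j$ are strongly convex with Lipschitz gradients. Let $x^k$ denote the approximation of a span method after $k$ calls from $x^0=0$. The following are equivalent.*

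1. *Condition* (CR) *holds.*
2. *Some span method converges R-linearly to the minimum-norm solution of each such problem.*
3. *For some positive sequence $\varepsilon_k\to0$, some span method satisfies $\operatorname{dist}(x^k,\Omega)=O(\varepsilon_k)$ on each such problem.*

**Proof.** Corollary 4.2 shows that (1) implies (2). Taking $\varepsilon_k=1/k$ shows that (2) implies (3). Theorem 3.3, applied to $\sqrt{\varepsilon_k}$, shows that (3) implies (1). □

For $N=1$, condition (CR) says that $\mathcal F_1$ has closed range.

## 5. Examples

**Example 5.1.** Let $\mathcal H=\ell^2$, and let each $\mathcal F_j$ restrict a vector to a set of coordinates. These sets may be infinite and may overlap. The operators $\mathcal F_j^*\mathcal F_j$ are commuting orthogonal projections, so their sums have integer spectra and $\sigma=1$. The number of calls per digit of accuracy in Corollary 4.1 then depends only on $N$ and $\kappa$.

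**Example 5.2.** Let $\mathcal H=\mathbb R^N$ with $N\ge2$, and let $g(x)=\frac12\|x\|^2-N$. Put $\mathcal F_1x=x_1$ and $h_1(y)=y^2/2$. For $j\ge2$, put
$$\mathcal F_jx=(x_{j-1},x_j),\qquad h_j(y)=\tfrac12\big((y_1-1)^2+y_2^2-1\big).$$
Then $\Omega=\{0\}$. For $0<s<1$, the point with coordinates $x_j=s^{2^{N-j}}$ violates only the first constraint. It has $\operatorname{dist}(\mathcal F_1x,\mathcal Q_1)=s^{2^{N-1}}$, while $\operatorname{dist}(x,\Omega)\ge s$. So bounded linear regularity fails.

Every constraint gradient at $0$ is orthogonal to the last coordinate vector. The problem of projecting that vector onto $\Omega$ therefore has no Lagrange multiplier. Thus the hypotheses of [20, 22, 25] fail. Corollary 4.1 applies with $\kappa=\sigma=1$.

## 6. Conclusion

For strongly convex constraints with Lipschitz gradients, condition (CR) decides whether span methods can solve every consistent SFPMOS with given operators at a linear rate. When it holds, the number of calls per digit of feasibility is bounded independently of how the sets meet. Theorem 3.1 also covers convex quadratic and affine constraints whose operators satisfy (2.1), since adding an affine term does not affect (2.2).

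The results are complexity statements in exact arithmetic. The constants are large, and we make no claim about practical speed. We have not shown that the powers in (3.3), or the factor $2^m$ in Theorem 3.2, are necessary. Our method selects the minimizer of a smooth strongly convex objective on $\Omega$. A linear rate for the variational inequality of [18] with a contraction that is not a gradient is not proved here.

## References

[1] R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem and L.-R. Santos, *The circumcentered-reflection method achieves better rates than alternating projections*, Comput. Optim. Appl., 2021, 79, 507–530.

[2] A. Auslender, R. Shefi and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 2010, 20, 3232–3259.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, 2026, arXiv:2601.14451.

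[4] H. H. Bauschke, F. Deutsch and H. Hundal, *Characterizing arbitrarily slow convergence in the method of alternating projections*, Int. Trans. Oper. Res., 2009, 16, 413–425.

[5] E. Y. Bobrovnikova and S. A. Vavasis, *Accurate solution of weighted least squares by iterative methods*, SIAM J. Matrix Anal. Appl., 2001, 22, 1153–1174.

[6] J. M. Borwein, G. Li and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim., 2014, 24, 498–527.

[7] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., 2002, 18, 441–453.

[8] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 1994, 8, 221–239.

[9] N. Doikov and Yu. Nesterov, *High-order optimization methods for fully composite problems*, SIAM J. Optim., 2022, 32, 2402–2427.

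[10] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 1957, 8, 617–622.

[11] T. Liu and B. F. Lourenço, *Convergence analysis under consistent error bounds*, Found. Comput. Math., 2024, 24, 429–479.

[12] S. Mehrotra and J. Sun, *A method of analytic centers for quadratically constrained convex quadratic programs*, SIAM J. Numer. Anal., 1991, 28, 529–544.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, 1983, Wiley, New York.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, 2004, Kluwer, Boston.

[15] N. A. Pierce and M. B. Giles, *Adjoint recovery of superconvergent functionals from PDE approximations*, SIAM Rev., 2000, 42, 247–264.

[16] S. Reich, M. T. Truong and T. N. H. Mai, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett., 2020, 14, 2335–2353.

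[17] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 1988, 40, 59–93.

[18] N. T. T. Thuy and N. T. Nghia, *Some novel inertial ball-relaxed CQ algorithms for solving the split feasibility problem with multiple output sets*, J. Appl. Anal. Comput., 2024, 14(3), 1485–1507.

[19] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 1996, 74, 79–120.

[20] J. Wang, Y. Hu, C. Li and J.-C. Yao, *Linear convergence of CQ algorithms and applications in gene regulatory network inference*, Inverse Probl., 2017, 33, 055017.

[21] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 1994, 31, 1–12.

[22] Y. Xu, *First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems*, SIAM J. Optim., 2022, 32, 1759–1790.

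[23] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., 2004, 20, 1261–1266.

[24] H. Yu, W. R. Zhan and F. H. Wang, *The ball-relaxed CQ algorithms for the split feasibility problem*, Optimization, 2018, 67, 1687–1699.

[25] Z. Zhang and G. Lan, *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, arXiv:2210.05807, version of August 2026.
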